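# Byzantine Tolerance of Random Networks: The Exact Range of the Minimum-degree Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for Byzantine-resilient decentralized learning rest on a connectivity assumption for which no efficient general test is known. The authors of BRIDGE observed that Erdős–Rényi graphs often satisfy it once every degree exceeds $2b$, where $b$ bounds the number of Byzantine nodes, and they generated their networks by this rule. This paper determines when the rule is correct. Add random edges to $M$ nodes one at a time. With high probability, the edge that raises the minimum degree to $2b+1$ also makes the assumption true for every $b\le(1-\epsilon)M^{2/3}(\log M)^{1/3}$, and for no $b\ge(1+\epsilon)M^{2/3}(\log M)^{1/3}$. Earlier results reach only $b=o(\log M)$. At every edge probability $p$, the tolerance is the smaller of the degree bound and $pM/(2+p)+O(\sqrt{pM\log\log M})$. Below the threshold, a polynomial-time test certifies its exact value. We also show that $k$-robustness coincides with minimum degree up to the sharp threshold $k=\log M/(1-\log 2)$, and that the breakdown of the rule comes from Byzantine nodes that tell different neighbors different things.

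## I. Introduction

In decentralized learning, machines that each hold part of a dataset train a common model by exchanging iterates with their neighbors. One Byzantine machine, which may send arbitrary messages, can ruin this process. Resilient methods therefore screen what they receive. In BRIDGE-T, due to Fang, Yang, and Bajwa [1], each node discards the $b$ largest and $b$ smallest values in every coordinate before averaging.

Screening also discards honest information, so the network must be redundant. The required redundancy is Assumption 4 of [1], which quantifies over exponentially many subgraphs. That paper leaves efficient certification open. For its experiments it uses a rule of thumb: draw an Erdős–Rényi graph and accept it if its minimum degree exceeds $2b$.

The rule cannot always be right, since a complete graph on $M$ nodes passes it with $b$ near $M/2$ but needs $M>3b$. We ask where, between the connectivity threshold and the complete graph, it stops being right, and what replaces it.

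### A. Relationship to prior works

The assumption comes from Vaidya, Tseng, and Liang [2]. Imposed for all placements of the faults, it characterizes the networks on which a memoryless iteration can reach approximate consensus while staying in the range of the honest values. It was carried over to optimization and learning in [3], [4]. Related work uses $k$-robustness [5], [6], and $(2b+1)$-robustness implies the assumption.

The closest results concern sparse graphs. Zhang, Fata, and Sundaram [7] proved that, for fixed $k$, robustness and minimum degree $k$ have the same Erdős–Rényi threshold. They also proved that deciding robustness is coNP-complete. Benjamini, Haber, Krivelevich, and Lubetzky [8] proved that the isoperimetric constant of the random graph process equals its minimum degree while the latter is $o(\log M)$. This implies the rule for $b=o(\log M)$. They also showed that their equality fails at logarithmic degrees.

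For denser graphs, robustness is at least half the algebraic connectivity (see [9]). Deleting a node lowers the algebraic connectivity by at most one, so this certifies $b\approx pM/3$ when $pM\gg\log M$. Spectral conditions for a different averaging criterion appear in [10]. An order-of-magnitude threshold for a related condition is stated without proof in [11].

**Table I.** Results on the minimum-degree rule.

| Source | Consequence | Range |
|---|---|---|
| Zhang et al. [7] | Same threshold as minimum degree | $b$ fixed |
| Benjamini et al. [8] | Rule is exact | $b=o(\log M)$ |
| Spectral bound [9] | Tolerance $\ge(1/3-o(1))pM$ | $pM\gg\log M$ |
| **This paper** | Rule is exact | $b\le(1-\epsilon)M^{2/3}(\log M)^{1/3}$ |
| **This paper** | Rule is false | $b\ge(1+\epsilon)M^{2/3}(\log M)^{1/3}$ |

We borrow three techniques. Separation of low-degree nodes is a standard device [8], [12]. Our pruning argument follows Alon and Kahale [13]. Our majority correction adapts an idea of Kim and Roche [14] for the binary perceptron. The bisections we construct are related to friendly bisections [15]. Friendliness bounds a node's cross-degree by half its own degree, whereas we need one bound for all nodes, including those of large degree.

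### B. Our contributions

We show that a random network has only two obstructions to resilience. One is a node of small degree. The other is a split of the honest nodes into halves, with each node having at most $b$ neighbors in the other half.

Their competition explains the threshold. For $\log M/M\ll p\ll1$, the first obstruction appears at $2b\approx pM-\sqrt{2pM\log M}$. The second appears at $2b\approx pM-pb$. The two agree to first order, and their corrections are equal at
$$p_c:=2\Big(\frac{\log M}{M}\Big)^{1/3},\qquad b_c:=\frac{p_cM}{2}=M^{2/3}(\log M)^{1/3}.$$

Two steps make this rigorous. The first is a deterministic certificate that loses nothing in the degree bound, even when the faults are placed after the graph is seen. The second constructs a bisection whose largest cross-degree exceeds the mean by only $O(\sqrt{pM\log\log M})$. A random bisection has an excess of order $\sqrt{pM\log M}$, which would hide the constant in $p_c$.

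### C. Notation and organization

Logarithms are natural. We write $\ell:=\log M$ and $D:=pM$. The neighborhood of node $j$ is $\mathcal N_j$, the minimum degree is $\delta$, the adjacency matrix is $\mathbf A$, and the all-ones matrix is $\mathbf J$. Matrix norms are spectral. "With high probability" (w.h.p.) refers to $M\to\infty$.

Section II sets up the problem and Section III gives the certificate. Section IV states the main results, Section V relates them to learning, and Section VI concludes. The remaining proofs are in the appendices.

## II. Problem Formulation

### A. Network conditions for Byzantine resilience

Let $\mathcal G$ be an undirected graph on $\mathcal J=\{1,\dots,M\}$, with each edge regarded as two arcs. The Byzantine nodes form a set $\mathcal B$ with $|\mathcal B|\le b$. Except in Section V-B, they may send different values to different neighbors.

**Assumption 1** (Assumption 4 of [1]). Delete $\mathcal B$, and then delete $b$ incoming arcs at each remaining node (all of them if there are fewer). However the arcs are chosen, at least $b+1$ remaining nodes have directed paths to all remaining nodes.

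**Definition 1** (Tolerance). The graph is *$b$-resilient* if Assumption 1 holds for every $\mathcal B$ with $|\mathcal B|\le b$. The *tolerance* $b^*(\mathcal G)$ of a connected graph is the largest such $b$.

**Definition 2** (Robustness [5]). A nonempty set of nodes is *$k$-closed* in a graph if each of its members has at most $k-1$ neighbors outside it. A graph is *$k$-robust* if it has no two disjoint $k$-closed sets. The largest such $k$ is $k^*(\mathcal G)$.

The next lemma is essentially contained in [2], [5]. Appendix A gives its short proof.

**Lemma 1.** *If $M-|\mathcal B|\ge b+1$, then Assumption 1 holds if and only if $\mathcal G-\mathcal B$ is $(b+1)$-robust. For $M\ge2$, a $b$-resilient graph has $\delta\ge2b+1$, and a $k$-robust graph has $\delta\ge k$.*

The minimum-degree rule is thus the assertion that $b^*=\lfloor(\delta-1)/2\rfloor$.

### B. Random network model

Give each pair of nodes an independent uniform label in $[0,1]$, and let $\mathcal G_p$ consist of the pairs with label at most $p$. Each $\mathcal G_p$ is an Erdős–Rényi graph, and edges arrive one at a time as $p$ increases. Its minimum degree is $\delta_p$. Put $p_0:=0.9\ell/M$.

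Let $I(c,a):=c-a+a\log(a/c)$ for $0\le a\le c$. Set $a(c):=0$ for $c\le1$. For $c>1$, let $a(c)\in(0,c)$ solve $I(c,a)=1$. The function $a$ is continuous. We use three classical facts [12, Ch. 3].

- **(F1)** If $D=c\ell$ with $c>0$ fixed, then $\delta_p/\ell\to a(c)$ in probability. If $c<1$, then $\delta_p=0$ w.h.p.
- **(F2)** If $p\ge M^{-1/2}$ and $p$ is bounded away from $1$, then $(D-\delta_p)/\sqrt{2(1-p)D\ell}\to1$ in probability.
- **(F3)** For fixed $p\in(0,1)$, the difference between the two smallest degrees tends to infinity in probability.

## III. A Certificate of Byzantine Resilience

In this section $\mathcal G$ is any graph, $p\in(0,1]$ is any number, and $\lambda\ge\|\mathbf A-p\mathbf J\|$. For all sets of nodes $S,T$,
$$\big|\mathbf 1_S^{\top}\mathbf A\mathbf 1_T-p|S||T|\big|\le\lambda\sqrt{|S||T|}.\tag{1}$$

Inequality (1) controls large sets only. To handle small ones, we require that an attacker cannot weaken two nearby nodes at once. Say that $\mathcal G$ satisfies the *pair condition* with parameters $(f,k,\tau)$ if all distinct $u,v$ at distance at most two obey
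$$\max\{|\mathcal N_u|,|\mathcal N_v|\}\ge f+k+\tau\quad\text{or}\quad|\mathcal N_u\cup\mathcal N_v|\ge f+2k+2\tau.\tag{2}$$

**Lemma 2.** *Suppose $\delta\ge f+k$ and the pair condition holds with $\tau\ge2\lambda>0$. Let $|\mathcal B|\le f$. Then every $k$-closed set of $\mathcal G-\mathcal B$ has at least $\tau/(2p)$ nodes. If also*
$$k\le\frac{p(M-f)}2-\lambda\sqrt{\frac{2pM}{\tau}},\tag{3}$$
*then $\mathcal G-\mathcal B$ is $k$-robust.*

*Proof.* Let $X$ be the set of nodes of degree less than $k+\tau$ in $\mathcal G-\mathcal B$. Any two members of $X$ violate both alternatives of (2). Hence they are at distance at least three in $\mathcal G$.

Let $L$ be $k$-closed in $\mathcal G-\mathcal B$. Each member has at least $\delta-f-(k-1)\ge1$ neighbors in $L$. So $L$ contains an edge, and $L':=L\setminus X$ is nonempty. Each node of $L'$ has at least $\tau+1$ neighbors in $L$, of which at most one is in $X$. By (1),
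$$\tau|L'|\le p|L'|^2+\lambda|L'|.$$
Thus $|L|\ge(\tau-\lambda)/p\ge\tau/(2p)$.

Suppose there are two disjoint $k$-closed sets, and let $L$ be the smaller. Then $O:=\mathcal J\setminus(\mathcal B\cup L)$ has at least $(M-f)/2$ nodes. Applying (1) to $L$ and $O$ gives
$$k-1\ge p|O|-\lambda\sqrt{M/|L|}\ge\frac{p(M-f)}2-\lambda\sqrt{\frac{2pM}\tau},$$
which contradicts (3). ∎

The hypotheses involve degrees, unions of two neighborhoods, and one matrix norm, so they can be checked in polynomial time. Taking $(f,k)=(b,b+1)$ certifies $b$-resilience. Taking $f=0$ certifies $k$-robustness.

## IV. Resilience Guarantees for Random Networks

We first show that the certificate succeeds until one of the two obstructions is nearly present. We then compare the obstructions.

### A. Tolerance at every density

The first lemma collects estimates that hold along the whole process. It is proved in Appendix B.

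**Lemma 3.** *There are absolute constants $C_0\ge10$ and $C_1\ge1$ such that w.h.p. $\delta_{p_0}=0$ and the following hold for all $p\in[p_0,1]$.*

- **(P1)** *$\|\mathbf A-p\mathbf J\|\le C_1\sqrt D$.*
- **(P2)** *For all $p'\in[0,p]$, every degree increases from $\mathcal G_{p'}$ to $\mathcal G_p$ by $(p-p')M$, up to an error of at most $C_1(\sqrt{(p-p')M\ell}+\ell)$. If $D\ge C_0\ell$, all degrees are at least $0.99D$ and any two nodes have at most $(p+0.01)D$ common neighbors.*
- **(P3)** *If $p\le1/2$, then $D-\delta_p\ge0.09\sqrt{D\ell}$.*
- **(P4)** *$\delta_p/\ell=a(D/\ell)+o(1)$ uniformly for $D\le C_0\ell$. Also, $D-\delta_p=(1+o(1))\sqrt{2D\ell}$ uniformly for $p/p_c$ in any fixed compact subset of $(0,\infty)$.*

The next lemma, proved in Appendix C, supplies the pair condition.

**Lemma 4.** *There is an absolute constant $\eta>0$ such that w.h.p. the following holds for all $p\in[p_0,1]$. Suppose $0\le f\le k\le D/2$ and $f+k\le\delta_p$. If $p>2/5$, suppose also that $k\le p(M-f)/2$. Then $\mathcal G_p$ satisfies the pair condition with $\tau=\eta D$.*

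For the converse we need a bisection with no exceptional node. It is constructed in Appendix D.

**Lemma 5.** *There is an absolute constant $C_2$ with the following property for large $M$. Fix $p\in[p_0,1]$ and a set $H$ of $m\ge M/2$ nodes. With probability at least $1-M^{-10}$, there are disjoint nonempty $L,R\subset H$ in which each node has at most $pm/2+C_2\sqrt{D\log\ell}$ neighbors in $H$ outside its own set.*

**Theorem 1.** *There is an absolute constant $C$ such that w.h.p. the following hold for all $p\in[p_0,1]$ and all integers $f\ge0$, $k\ge1$.*

1. *If $f\le k$, $f+k\le\delta_p$, and $k\le p(M-f)/2-C\sqrt D$, then the certificate of Lemma 2 succeeds. Hence $\mathcal G_p-\mathcal B$ is $k$-robust whenever $|\mathcal B|\le f$.*
2. *If $f\le M/2$ and $k\ge p(M-f)/2+C\sqrt{D\log\ell}$, then $\mathcal G_p-\{1,\dots,f\}$ is not $k$-robust.*

*Consequently, whenever $\delta_p\ge1$,*
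$$b^*(\mathcal G_p)=\min\Big\{\Big\lfloor\frac{\delta_p-1}2\Big\rfloor,\ \frac{pM}{2+p}+e_1\Big\},\qquad k^*(\mathcal G_p)=\min\Big\{\delta_p,\ \frac{pM}2+e_2\Big\},\tag{4}$$
*for some $e_1,e_2\in[-2C\sqrt D,\ C\sqrt{D\log\ell}]$.*

Appendix E contains the proof. Part 1 lets the attacker choose $\mathcal B$ after seeing the graph, while part 2 uses a set fixed in advance.

### B. Sharp thresholds

Our main result gives the range of the rule.

**Theorem 2.** *Fix $\epsilon\in(0,1)$. W.h.p. the following hold simultaneously.*

1. *For every $p\le(1-\epsilon)p_c$ with $\delta_p\ge1$, we have $b^*(\mathcal G_p)=\lfloor(\delta_p-1)/2\rfloor$, and Lemma 2 certifies this value. For every $p\ge(1+\epsilon)p_c$, we have $b^*(\mathcal G_p)<\lfloor(\delta_p-1)/2\rfloor$.*
2. *The first graph of the process with minimum degree $2b+1$ is $b$-resilient for every $b\le(1-\epsilon)b_c$. It is not $b$-resilient for any $b$ with $(1+\epsilon)b_c\le b\le(M-2)/2$.*

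Robustness separates from the minimum degree much earlier.

**Theorem 3.** *Fix $\epsilon\in(0,1)$ and let $k_c:=\ell/(1-\log2)\approx3.26\log M$. W.h.p. the first graph of the process with minimum degree $k$ is $k$-robust for every $1\le k\le(1-\epsilon)k_c$. It is not $k$-robust for any $k$ with $(1+\epsilon)k_c\le k\le M-1$.*

Both theorems are proved in Appendix F. By (4), when $\log M/M\ll p\ll1$, the common sufficient condition of $(2b+1)$-robustness certifies only about half of the true tolerance.

**Remark 1.** Protocols with unrestricted memory and relaying achieve Byzantine agreement exactly when $M>3b$ and the vertex connectivity exceeds $2b$ [16]. In an Erdős–Rényi graph, connectivity equals minimum degree w.h.p. [17]. So for $p\le(1-\epsilon)p_c$, local screening tolerates exactly as many faults as unrestricted agreement does. For $(1+\epsilon)p_c\le p\le1-\epsilon$, it tolerates strictly fewer.

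## V. Implications for Decentralized Learning

Table II evaluates the results at the three densities used in [1]. The entries are limits. They make no claim about the size $M=50$ used there, at which the formula for $p_c$ gives about $0.86$.

**Table II.** Limiting values of the largest admissible $b/M$.

| Criterion | General $p$ | $p=1/2$ | $p=3/4$ | $p=1$ |
|---|---|---|---|---|
| $(2b+1)$-robustness | $p/4$ | $1/8$ | $3/16$ | $1/4$ |
| Algebraic connectivity bound | $p/3$ | $1/6$ | $1/4$ | $1/3$ |
| **True tolerance** | $p/(2+p)$ | $1/5$ | $3/11$ | $1/3$ |
| Minimum-degree rule | $p/2$ | $1/4$ | $3/8$ | $1/2$ |

### A. Failure of BRIDGE-T with i.i.d. data

Between the last two rows of the table, the algorithm itself fails, even with i.i.d. data and a common initialization. Consider the scalar loss $(w-z)^2/2$. Each honest node $j$ has $N$ independent Gaussian samples with mean $w^*$ and variance one, independent of the graph. Let $c_j$ be their mean. BRIDGE-T performs the update
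$$w_j(t+1)=y_j(t)-\rho(t)\big(w_j(t)-c_j\big),$$
where $y_j(t)$ averages $w_j(t)$ and the $|\mathcal N_j|-2b$ messages that survive trimming. Let $\Phi$ denote the standard normal distribution function.

**Theorem 4.** *Fix $p\in(0,1]$, $\beta\in(\frac p{2+p},\frac p2)$, and $\kappa\in(\frac12,\frac\beta{p(1-\beta)})$. Let $b=\lfloor\beta M\rfloor$ and $\mathcal B=\{1,\dots,b\}$. Suppose all honest nodes start at one point, $0\le\rho(t)\le1/M$, and $\sum_t\rho(t)=\infty$. Then w.h.p. $\delta_p>2b$, and yet there is an attack under which*
$$\liminf_{t\to\infty}\ \max_{i,j\notin\mathcal B}|w_i(t)-w_j(t)|\ge\frac{2\Phi^{-1}(\kappa)}{\sqrt N}.$$

The proof is in Appendix G.

### B. Attackers restricted to broadcasting

If each faulty node must send one value to all its neighbors, the relevant condition is $(b+1,b+1)$-robustness. It is necessary and sufficient for the trimming algorithm of [5] to reach consensus under that restriction.

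To define it, take disjoint nonempty sets $S_1,S_2$. Let $X_i$ consist of the nodes of $S_i$ with more than $b$ neighbors outside $S_i$. The condition requires, for every such pair, that $X_1=S_1$, or $X_2=S_2$, or $|X_1|+|X_2|>b$.

**Theorem 5.** *Let $p=p(M)$ be any sequence with $p\le2/5$, or a constant in $(2/5,1)$. W.h.p. $\mathcal G_p$ is $(b+1,b+1)$-robust for every $b$ with $2b<\delta_p$.*

Thus the threshold $p_c$ disappears for broadcasting attackers. Appendix H gives the proof.

## VI. Conclusion

The minimum-degree rule is exact for random networks up to $M^{2/3}(\log M)^{1/3}$ faults. Beyond that point it overstates the tolerance, which is asymptotic to $pM/(2+p)$. Efficient certification is possible on these networks, exactly below the threshold and with vanishing relative error above it. We have not determined the precise size of the error terms in (4), nor treated directed random graphs.

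## Appendix

### A. Proof of Lemma 1

Suppose $\mathcal G-\mathcal B$ has two disjoint $(b+1)$-closed sets. We may delete every arc entering either set from outside it. No node then reaches both sets, so Assumption 1 fails.

Conversely, suppose $\mathcal G-\mathcal B$ is $(b+1)$-robust. After any admissible deletion, a strongly connected component with no entering arc is $(b+1)$-closed in $\mathcal G-\mathcal B$. Hence there is exactly one such component, and it reaches every node. If it had at most $b$ nodes, its nonempty complement would also be $(b+1)$-closed, which is impossible.

A $0$-resilient graph is connected. Now let $b\ge1$ and $|\mathcal N_v|\le2b$. Make $\min\{b,|\mathcal N_v|\}$ neighbors of $v$ Byzantine. All remaining arcs into and out of $v$ can then be deleted, which violates Assumption 1. Finally, if $|\mathcal N_v|<k$, then $\{v\}$ and its complement are both $k$-closed. ∎

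### B. Proof of Lemma 3

We use the following tools. If $Z$ is a sum of independent Bernoulli variables with mean $\mu$, Bernstein's inequality gives
$$\mathbb P(|Z-\mu|>s)\le2\exp\Big(-\frac{s^2}{2\mu+2s/3}\Big).\tag{5}$$
In particular,
$$|Z-\mu|=O(\sqrt{\mu\ell}+\ell)\quad\text{except with probability }M^{-12}.\tag{6}$$

If $Z\sim\mathrm{Bin}(n,p)$, with $p,\gamma\in(0,1/2]$ and $\gamma^2np\ge3$, then [18]
$$\mathbb P\big(Z\le(1-\gamma)np\big)\ge e^{-9\gamma^2np}.\tag{7}$$

For each $p\ge p_0$, [19, Thm. 5.2] gives $\|\mathbf A-\mathbb E\mathbf A\|=O(\sqrt D)$ except with probability $M^{-12}$, with an absolute constant. Also $\|\mathbb E\mathbf A-p\mathbf J\|=p$.

*Reduction to a grid.* Take the multiples of $M^{-5}$ in $[0,1]$, together with $p_0$. With probability $1-O(1/M)$, no cell of this grid contains two labels. Every $\mathcal G_p$ then equals the graph at an endpoint of its cell. It suffices to prove the estimates on the grid, with negligible slack.

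*(P1) and (P2).* These follow from the spectral bound and (6) by union bounds over $O(M^{11})$ events, with $C_1$ and then $C_0$ chosen large. Fact (F1) gives $\delta_{p_0}=0$.

*(P3).* Fix a set $S$ of $\lfloor M^{1/4}\rfloor$ nodes and put $n=M-|S|$. The numbers of neighbors outside $S$ of the nodes of $S$ are independent $\mathrm{Bin}(n,p)$ variables. By (7), each is at most $np-0.1\sqrt{np\ell}$ with probability at least $M^{-0.09}$.

By (6), except with probability $2M^{-12}$, at least $M^{1/8}$ nodes of $S$ have this property and $S$ spans at most $p\sqrt M+M^{1/8}$ edges. One of those nodes therefore has at most $2\sqrt D+2$ neighbors in $S$. Its degree is at most $D-(0.1-o(1))\sqrt{D\ell}$. A union bound over the grid gives (P3).

*(P4).* The first claim follows from (F1) on a finite net, since $\delta_p$ is monotone and $a$ is continuous. For the second, (P2) shows that $pM-\delta_p$ varies by at most $C_1(\sqrt{\xi p_cM\ell}+\ell)$ on any interval of length $\xi p_c$ in the given range. Apply (F2) on a finite net of this spacing and let $\xi\to0$. ∎

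### C. Proof of Lemma 4

*Case 1: $D\ge C_0\ell$.* Any $\eta\le0.03$ works. If $p\le2/5$, then (P2) gives
$$|\mathcal N_u\cup\mathcal N_v|\ge1.98D-0.41D\ge1.5D+2\eta D\ge f+2k+2\eta D.$$
If $p>2/5$, then $f\le k$ gives $(1+p/2)(f+k)\le2k+pf\le D$. Hence $f+k+\eta D\le D/1.2+0.03D<0.99D$, and the first alternative of (2) holds.

*Case 2: $0.9\ell\le D\le C_0\ell$.* We have $a(c)<c$ and $I(c,a(c))=\min\{c,1\}$. By compactness, there is $\xi>0$ such that $a'(c):=a(c+\xi)+2\xi$ satisfies
$$a'(c)<c\quad\text{and}\quad I(c,a'(c))\ge0.8\qquad\text{for all }c\in[0.9,C_0].$$
Set $\eta:=\min\{0.03,\xi/C_0\}$. Cover $[0.9,C_0]$ by finitely many intervals $[c,c+\xi]$ with $c\in[0.9,C_0]$. For one such interval, put $p^-=c\ell/M$ and $p^+=(c+\xi)\ell/M$. By (F1), w.h.p. $\delta_{p^+}\le(a(c+\xi)+\xi)\ell$.

Suppose (2) fails at some $p\in[p^-,p^+]$ with $D\le C_0\ell$. Both nodes then have degree less than $\delta_p+\eta D\le a'(c)\ell$. So $\mathcal G_{p^+}$ contains a path of length one or two whose ends have degree at most $a'(c)\ell$ in $\mathcal G_{p^-}$.

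For a given path, count the $\mathcal G_{p^-}$-edges from each end to nodes off the path. These two counts are independent of each other and of the path's edges. Each is binomial with mean $(c-o(1))\ell$. By Chernoff's bound, each is at most $a'(c)\ell$ with probability at most $M^{-I(c,a'(c))+o(1)}$. The expected number of such paths is therefore at most
$$\big(M^2p^++M^3(p^+)^2\big)M^{-1.6+o(1)}=M^{-0.6+o(1)}.$$
This tends to zero, which completes the proof. ∎

### D. Proof of Lemma 5

We may assume $m$ is even, since leaving one node out of both sets adds at most one to each count. Put $s:=10\sqrt{D\log\ell}$. For large $M$ we have $s\le D$. By (5), a binomial variable with mean at most $D$ exceeds its mean by more than $s$ with probability at most $\ell^{-30}$.

Define the *excess* of a node $v$ into a set $S$ as $|\mathcal N_v\cap S|-p|S|$. We apply (6) only $O(M)$ times and the spectral bound at most once, so the total failure probability is at most $M^{-10}$.

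**Case 1: $p\ge1-1/\ell$.** Take any fixed bisection of $H$. A node's number of non-neighbors on the opposite side has mean at most $M/\ell$. By (6), every excess into the opposite side is $O(\sqrt M)=O(\sqrt D)$.

**Case 2: $D\le\ell^{20}$.** Fix a bisection $L_0,R_0$ and put $q:=\lceil M\ell^{-25}\rceil$, so that $pq\le2$. Within either side, the cross-degrees are independent. By (6), at most $q$ nodes have excess greater than $s$ into the opposite side. Let $X$ be a set of exactly $q$ nodes of $H$ containing them.

Let $\lambda=C_1\sqrt D$. As long as some node of $H\setminus X$ has at least $2\lambda$ neighbors in $X$, add it to $X$. If $q$ nodes were added, $X$ would have $2q$ nodes and at least $2\lambda q$ edges. Then (1) would give $4\lambda q\le4pq^2+2\lambda q$, so $\lambda\le4$, which is false for large $M$.

The process therefore stops with $|X|<2q$. The sets $L_0\setminus X$ and $R_0\setminus X$ are nonempty. Each of their nodes has at most $pm/2+s+2\lambda$ neighbors in $H$ outside its own set.

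**Case 3: $D>\ell^{20}$ and $p<1-1/\ell$.** Set aside $T:=\lfloor M/\ell\rfloor$ disjoint pairs $(u_t,v_t)$ in $H$, with union $W$. Split the other nodes equally into $L_0$ and $R_0$, with signs $\sigma=+1$ and $\sigma=-1$ respectively. Each pair will receive an orientation $\varepsilon_t\in\{\pm1\}$, which sets $\sigma_{u_t}=\varepsilon_t$ and $\sigma_{v_t}=-\varepsilon_t$. The sets $L$ and $R$ will be the two sign classes, each of size $m/2$.

We reveal edges in three steps.

*Step 1.* Reveal the edges between $L_0$ and $R_0$. Let $B_1$ be the set of their nodes with excess greater than $s$ into the opposite half. Put $L_1=L_0\setminus B_1$ and $R_1=R_0\setminus B_1$.

*Step 2.* Reveal the edges between $W$ and $L_1\cup R_1$. Call a pair *bad* if one of its nodes has excess greater than $s$ into $L_1$ or into $R_1$, and *good* otherwise. Orient the bad pairs by independent fair coins. Let $B_2$ be the set of their nodes, and put $B=B_1\cup B_2$.

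The sizes of $B_1\cap L_0$ and $B_1\cap R_0$ are each binomial, as is the number of bad pairs given Step 1. The success probabilities are at most $4\ell^{-30}$. By (6), we may assume $|B|\le\bar n:=M\ell^{-8}$. At least $M/(2\ell)$ pairs are then good.

*Step 3.* Reveal the edges between the good pairs and $B$. None of them has been examined before. For a good pair $t$ and $i\in B$, put
$$Y_{ti}:=\sigma_i(A_{u_ti}-A_{v_ti}),\qquad S_t:=\sum_{i\in B}Y_{ti},\qquad\varepsilon_t:=\operatorname{sign}S_t,$$
with ties broken by independent fair coins. Given Steps 1 and 2, the $Y_{ti}$ are i.i.d., symmetric, and $\{-1,0,1\}$-valued. Their variance is $\nu=2p(1-p)\ge p/\ell$.

It remains to bound each node's excess into the opposite sign class. By (6), a conditionally binomial count into a set of size $O(M/\ell)$ has excess $O(\sqrt D)$. Into a set of any size, its excess is $O(\sqrt{D\ell})$.

*(a) Nodes of $L_1\cup R_1$.* The excess into the opposite half is at most $s$. Given all edges revealed in Steps 1 and 2, the orientations are independent and uniform, by the symmetry of the $Y_{ti}$. So, given Step 1, they are independent of this node's edges into $W$. Its number of opposite-sign neighbors in $W$ is therefore $\mathrm{Bin}(T,p)$. The total excess is at most $s+O(\sqrt D)$.

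*(b) Nodes of good pairs.* The excess into each of $L_1$ and $R_1$ is at most $s$. The two sign classes of $B$ are fixed before Step 3, so the excess into each is $O(\sqrt D)$. Edges among good pairs are never examined, so the excess into their opposite-sign nodes is $O(\sqrt D)$. The total is again at most $s+O(\sqrt D)$.

*(c) Nodes $i\in B$.* All excesses into the fixed sets $L_0$ and $R_0$ are $O(\sqrt{D\ell})$, by (6) without conditioning. Edges between $B$ and $B_2$ are never examined, so the excess into the opposite-sign part of $B_2$ is $O(\sqrt D)$.

A good pair $t$ contributes to the cross-degree of $i$ the Bernoulli variable
$$Z_{ti}=\tfrac12(A_{u_ti}+A_{v_ti})-\tfrac12\varepsilon_tY_{ti}.$$
Given Steps 1 and 2, these are independent over $t$. Put $n=|B|$. By exchangeability, $\mathbb E[\varepsilon_tY_{ti}]=\mathbb E|S_t|/n$.

We have $\mathbb ES_t^2=n\nu$ and $\mathbb ES_t^4\le n\nu(1+3n\nu)$. Hölder's inequality gives $\mathbb E|S_t|\ge(\mathbb ES_t^2)^{3/2}/(\mathbb ES_t^4)^{1/2}$. Since $n\le\bar n$ and $\bar n\nu\ge D\ell^{-9}\ge1$,
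$$\frac{\mathbb E|S_t|}{n}\ge\frac{\nu}{\sqrt{1+3n\nu}}\ge\frac12\sqrt{\frac\nu{\bar n}}\ge\frac12\sqrt{\frac{p\ell^7}M}.$$

Thus $\mathbb EZ_{ti}\le p-\frac14\sqrt{p\ell^7/M}$. Sum over the at least $M/(2\ell)$ good pairs and apply (6). The total excess of $i$ is at most
$$-\tfrac18\ell^{5/2}\sqrt D+O(\sqrt{D\ell})<0.$$

Every node therefore has excess at most $s+O(\sqrt D)$. ∎

### E. Proof of Theorem 1

For part 1, use Lemma 2 with $\lambda=C_1\sqrt D$ and $\tau=\eta D$. Lemma 4 gives the pair condition. Since $D\ge0.9\ell$, we have $\tau\ge2\lambda$ for large $M$. Condition (3) holds if $C\ge C_1\sqrt{2/\eta}$.

For part 2, apply Lemma 5 to $H=\{f+1,\dots,M\}$, for every $f\le M/2$ and every point $p\ge p_0$ of the grid in Appendix B. These are $O(M^6)$ events, each failing with probability at most $M^{-10}$. If $C\ge C_2+1$, the two sets obtained are $k$-closed.

Now take $(f,k)=(b,b+1)$ with $2b+1\le\delta_p$, so that $b<M/2$. By Lemma 1, the graph is $b$-resilient when
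$$(2+p)b\le D-2C\sqrt D-2,$$
and it is not when
$$(2+p)b\ge D+2C\sqrt{D\log\ell}-2.$$
Together with the degree bound in Lemma 1, this gives the first formula in (4). Taking $f=0$ gives the second. ∎

### F. Proofs of Theorems 2 and 3

*Theorem 2.* Let $\delta_p\ge1$, so that $p>p_0$. Put $b=\lfloor(\delta_p-1)/2\rfloor$, $\Gamma=D-\delta_p$, and $x=p/p_c$. Then
$$p(M-b)-2(b+1)=\Gamma-pb+O(1),\qquad\frac{pD}2=x^{3/2}\sqrt{2D\ell}.\tag{8}$$

Both error terms in Theorem 1 are $o(\sqrt{D\ell})$. So, for any fixed $\gamma>0$ and large $M$, the certificate proves $b$-resilience if $\Gamma-pb\ge\gamma\sqrt{D\ell}$. Resilience fails if $\Gamma-pb\le-\gamma\sqrt{D\ell}$.

If $x\le1/10$, then (P3) gives $\Gamma\ge0.09\sqrt{D\ell}$ and $b\le D/2$. By (8), $pb\le0.045\sqrt{D\ell}$, so the certificate succeeds.

If $x\ge1/10$, then (P2) gives $|\Gamma|\le2C_1\sqrt{D\ell}$. Hence, uniformly,
$$b=(1+o(1))D/2=(1+o(1))\,x\,b_c.\tag{9}$$
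Choose a constant $x_1\ge2$ with $x_1^{3/2}\ge4C_1$. For $x\ge x_1$, (8) and (9) show that resilience fails. For $1/10\le x\le x_1$, (P4) gives
$$\Gamma-pb=\big(1-x^{3/2}+o(1)\big)\sqrt{2D\ell}.$$
This proves part 1.

For part 2, consider the first $p$ with $\delta_p=2b+1$. Either $x\le1/10$ and $b\le b_c/10$, or (9) holds. So $b\le(1-\epsilon)b_c$ implies $x\le1-\epsilon/2$, and $b\ge(1+\epsilon)b_c$ implies $x\ge1+\epsilon/2$. Apply part 1 with $\epsilon/2$. ∎

*Theorem 3.* Consider the first $p$ with $\delta_p=k$, and apply Theorem 1 with $f=0$. Its error terms are $o(D)$. Thus, for fixed $\gamma>0$ and large $M$, the graph is $k$-robust if $k/D\le1/2-\gamma$ and is not if $k/D\ge1/2+\gamma$.

If $D\ge C_0\ell$, then $k\ge0.99D>k_c$ and the graph is not $k$-robust.

Otherwise write $D=c\ell$. By (P4), $k/\ell=a(c)+o(1)$. For $c>1$, the ratio $y=a(c)/c$ satisfies $c(1-y+y\log y)=1$. So both $y$ and $a(c)$ increase strictly with $c$, and both vanish for $c\le1$. We have $y=1/2$ exactly when $a(c)=1/(1-\log2)$. The claim follows by continuity. ∎

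### G. Proof of Theorem 4

Since $\beta<p/2$, w.h.p. $\delta_p>2b$. Also $\kappa<1$. Put $z=\Phi^{-1}(\kappa)/\sqrt N$. Let $L$ be the set of honest nodes with $c_j\le w^*-z$, and $R$ the set of those with $c_j\ge w^*+z$.

These sets are independent of the graph. W.h.p. each contains a fraction $1-\kappa+o(1)$ of the honest nodes. By (6), each of their members has $(p\kappa(1-\beta)+o(1))M<b$ honest neighbors outside its own set.

Starting from the common initial point, define
$$m_\pm(t+1)=(1-\rho(t))\,m_\pm(t)+\rho(t)(w^*\pm z).$$
The Byzantine nodes send $m_-(t)$ to $L$ and $m_+(t)$ to $R$.

Suppose $w_j(t)\le m_-(t)$ throughout $L$. A node $j\in L$ receives at most $b$ values above $m_-(t)$, and trims all of them. Its own weight in the average is $\theta_j=1/(|\mathcal N_j|-2b+1)\ge\rho(t)$. Hence
$$w_j(t+1)\le(\theta_j-\rho(t))\,w_j(t)+(1-\theta_j)\,m_-(t)+\rho(t)c_j\le m_-(t+1).$$

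By induction the bound holds for all $t$. Symmetrically, $w_j(t)\ge m_+(t)$ on $R$. Since $\sum_t\rho(t)=\infty$, we have $m_\pm(t)\to w^*\pm z$. ∎

### H. Proof of Theorem 5

We may assume $p\ge p_0$, since otherwise $\delta_p=0$. Let $\lambda=C_1\sqrt D$. Suppose $2b<\delta_p$ and the sets $S_1,S_2$ violate the condition, with $|S_1|\le M/2$. Put $\mathcal B=X_1\cup X_2$ and $L=S_1\setminus X_1$. Then $|\mathcal B|\le b$, and $L$ is $(b+1)$-closed in $\mathcal G_p-\mathcal B$.

We claim that $|L|=\Omega(M)$. If $p\le2/5$, then (P3) gives $b+1\le D/2$. Lemmas 4 and 2 then give $|L|\ge\eta M/2$.

If $p\in(2/5,1)$ is constant, each node of $L$ has at least $\delta_p-b$ neighbors in $L\cup\mathcal B$. Applying (1) to $(L,L)$ and $(L,\mathcal B)$ gives
$$\frac{1-p}2\,\delta_p\le\delta_p-b-pb\le p|L|+\lambda+\lambda\sqrt{M/|L|}.$$
The left side is $\Omega(M)$, so either $|L|=\Omega(M)$ or $|L|=O(1)$. In the second case, every node of $L$ has degree at most $2b+|L|-1\le\delta_p+|L|-2$. This forces $|L|\ge2$ and puts two degrees within $O(1)$ of the minimum. By (F3), w.h.p. this does not occur. The claim follows.

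Each node of $L$ has at most $b$ neighbors outside $S_1$. Applying (1) to $L$ and $\mathcal J\setminus S_1$ gives
$$b\ge D/2-\lambda\sqrt{M/|L|}=D/2-O(\sqrt D).$$
Then $\delta_p>2b\ge D-O(\sqrt D)$. This contradicts (P3) when $p\le2/5$, and (F2) when $p$ is constant. ∎
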